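# A Short Proof of Policy Improvement for Communication-Based Decomposition Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that pay to communicate can plan by alternating independent local behavior with exchanges of information. Goldman and Zilberstein (2008) compute the best plan of this kind by multi-step backup policy iteration. Their main theorem states that the improvement step succeeds on every suboptimal policy, although it prunes with a heuristic that need not be admissible. This paper gives a shorter proof. At the last time at which the current policy is suboptimal, the heuristic is admissible, so nothing of value is pruned there. This removes the induction on the size of the policy-trees and the analysis of pruned nodes. The same argument shows that, with horizon $T$, at most $T$ improvement steps are needed.

## 1. Introduction

Decentralized Markov decision processes model teams whose members share a reward but see different parts of the state. Solving them optimally is hard in general (Bernstein, Givan, Immerman, & Zilberstein, 2002). When communication is available at a cost, Goldman and Zilberstein (2008) decompose the problem into local *options* (Sutton, Precup, & Singh, 1999), each ending with an exchange that reveals the global state. Their multi-step backup policy-iteration algorithm (MSBPI) finds the best such decomposition by branch-and-bound over pairs of policy-trees.

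The difficulty in analyzing MSBPI lies in its pruning rule, which is due to Hansen (1997). Partial trees are scored with the values of the *current* policy. These can be far below the optimal values, so a pruned node may well have an improving extension. Theorem 1 of Goldman and Zilberstein says that some improvement is found nevertheless. Their proof, which they adapt from Hansen's, is the only earlier one we know. It shows that when an improving pair of trees is pruned, a pair of its subtrees improves another state, and it concludes by induction on the size of the trees.

The contribution of this paper is to avoid that case altogether, by looking at the last time at which the policy is suboptimal. Two known ideas then suffice. The first is that revealing the state and continuing optimally gives an admissible heuristic. Szer, Charpillet, and Zilberstein (2005, Theorem 5.1) prove this for multi-agent A\*, and Al-Husseini, Kochenderfer, and Wray (2026) use related bounds for communicating agents. The second is that optimality spreads backward from the horizon. Hu, Yu, and Xia (2026, Theorem 1), for example, give a bound of $T$ sweeps for ordinary policy iteration without pruning. We borrow these ideas but invoke none of these results.

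Section 2 describes the model. Section 3 states the algorithm, and Section 3.1 proves the theorem and the bound on the number of iterations. Section 4 compares the two proofs.

## 2. The Dec-SMDP-Com Model

We begin with the underlying process.

**Definition 1 (Dec-MDP with Direct Communication)** There are two agents and a finite set of states $S=S_1\times S_2$. Agent $i$ observes its local state $s_i$. At each time $t=0,\dots,T-1$, it chooses either a domain action from a finite set $A_i$ or the communication act $\sigma$.

- If the agents choose domain actions $a_1,a_2$, the state moves from $s$ to $s'$ with probability $P_1(s_1'|s_1,a_1)P_2(s_2'|s_2,a_2)$. The team receives an arbitrary global reward $R(s,a_1,a_2,s')$.
- If either agent chooses $\sigma$, both are interrupted. The state stays the same and both agents learn it. The team receives $C_\Sigma$, or $0$ if the step ends at time $T$.

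Between exchanges, each agent follows a tree.

**Definition 2 (Policy-tree and Option)** A *policy-tree* for agent $i$ is a finite rooted tree whose vertices are labeled with a local state and an element of $A_i\cup\{\sigma\}$. Vertices labeled $\sigma$ are leaves. A vertex above the last level with label $(s_i,a)$, $a\in A_i$, has one child for each $s_i'$ with $P_i(s_i'|s_i,a)>0$. The *size* of the tree is its number of levels. An *option* is a policy-tree whose leaves are all labeled $\sigma$.

Fix a bound $b\ge 1$ on the size; $b=T$ imposes no restriction. A pair of trees is *at* $(s,t)$ if it is started at time $t$, its roots carry $s_1$ and $s_2$, and both sizes are at most $\min\{b,T-t\}$.

**Definition 3 (Dec-SMDP-Com)** In the decentralized semi-Markov problem, a *joint policy* $\delta$ assigns a pair of options at $(s,t)$ to each state $s$ and time $t<T$. The agents follow these options until a message is sent, and then consult $\delta$ at the new state and time. The value $V^\delta(s,t)$ is the expected total reward when $\delta$ is started at $(s,t)$, with $V^\delta(s,T)=0$.

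We call $\delta$ *optimal at time $t$* if $V^\delta(s,t)\ge V^\gamma(s,t)$ for every state $s$ and every joint policy $\gamma$. It is *optimal* if this holds at all times. A policy $\delta'$ *improves* $\delta$ if $V^{\delta'}\ge V^\delta$ everywhere, with strict inequality somewhere.

## 3. Multi-step Backup Policy-Iteration

The algorithm grows pairs of trees one level at a time.

**Definition 4 (Search Node)** A *node* is a pair of policy-trees of equal size at some $(s,t)$. It is *closed* if at least one of its trees is an option, and *open* otherwise. The *successors* of an open node are all the nodes obtained by adding one level to both trees.

To *run* a node or a pair of options $x$ at $(s,t)$, the agents follow their trees until they have sent a message or executed the last level. Let $\rho$ be the reward collected, and let $(s',t')$ be the state and time at which the run stops. Always $t<t'\le T$. Given a table of values $V$, the *backed-up value* of $x$ is

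$$f_V(x)=\mathbb E\,[\,\rho+V(s',t')\,]. \tag{1}$$

Thus $f_V(x)$ is nondecreasing in $V$ and depends only on entries later than $t$. By Definition 3,

$$V^\delta(s,t)=f_{V^\delta}(\delta(s,t)). \tag{2}$$

For a closed node $x$, let $\bar x$ be the pair of options obtained by writing $\sigma$ throughout the last level of both trees. Any run of $x$ that reaches this level already sends a message there, so $f_V(\bar x)=f_V(x)$.

> 1. **Initialization:** Choose any joint policy $\delta$.
> 2. **Policy Evaluation:** Set $V\leftarrow V^\delta$ and $\delta'\leftarrow\delta$.
> 3. **Policy Improvement:** For each $(s,t)$ with $t<T$, in any order:
>    - **a.** Push all nodes of size one at $(s,t)$ onto a stack.
>    - **b.** While the stack is not empty:
>      - **i.** Pop a node $x$. Discard it unless $f_V(x)>V(s,t)$.
>      - **ii.** If $x$ is kept and closed, set $\delta'(s,t)\leftarrow\bar x$ and $V(s,t)\leftarrow f_V(x)$.
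>      - **iii.** If $x$ is kept and open, push its successors. Those that fail the test in (i) may be omitted.
> 4. **Convergence Test:** If $\delta'=\delta$, return $\delta$. Otherwise set $\delta\leftarrow\delta'$ and go to Step 2.
>
> **Figure 1:** The MSBPI algorithm of Goldman and Zilberstein (2008).

The original description leaves three points to interpretation, which we settle as follows.

- **Time.** Policies depend on time, but the original Step 3 suppresses this argument. We make it explicit. The printed depth test $i+2\le T$ corresponds to $b=T-1$; our proof covers every $b$.
- **Interruption.** A message cancels the other agent's simultaneous action. This is the original justification for replacing $x$ by $\bar x$, although the original formula for $P^N$ lets the hearer move. We need the convention only for the identity $f_V(\bar x)=f_V(x)$.
- **The function $f$.** The original calls $f$ the backed-up value and then expands it using a sum of two single-agent costs. We use the backed-up value (1) itself, so that Steps 2 and 3 evaluate options in the same way.[^1]

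[^1]: The theorem would fail if each tree were charged in full regardless of the other. Take $T=b=2$ and $C_\Sigma=-3/2$, and give each agent one state and one domain action, with reward $-1$ each. Acting at time $0$ is worth $-2$ and is suboptimal. Yet the nodes of size one at time $0$ would score $-2$, $-5/2$ and $-3$, and all would be pruned.

### 3.1 Optimality of the Pruned Multi-step Backups

We first prove the improvement theorem, in a form that also says where the improvement occurs. We then bound the number of iterations.

**Theorem 1** *If $\delta$ is not optimal, then the policy $\delta'$ produced by Step 3 improves $\delta$. Moreover, if $t$ is the last time at which $\delta$ is not optimal, then $\delta'$ is optimal at time $t$.*

**Proof.** Let $W$ be the table at the end of Step 3. Entries only increase, so $V^\delta\le V\le W$ throughout the step.

Fix a state $s$ and a joint policy $\gamma$. Let $m$ be the size of the smaller option in $\gamma(s,t)$, and let $x_k$ consist of the first $k$ levels of both options. Then $x_{k+1}$ is a successor of the open node $x_k$ for $k<m$, and $x_m$ is closed. We claim that, throughout Step 3,

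$$f_V(x_k)\ \ge\ V^\gamma(s,t)\qquad(1\le k\le m). \tag{3}$$

Follow $\gamma$ from $(s,t)$ to the point $(s',t')$ at which the run of $x_k$ stops. Given the history so far, the agents go on to follow some joint policy started at $(s',t')$. If a message was just sent, that policy is $\gamma$. Otherwise it is $\gamma$ with its entry at $(s',t')$ replaced by the two subtrees the agents have reached, which are options at $(s',t')$. Since $t'>t$, the policy $\delta$ is optimal at time $t'$. The expected remaining reward is therefore at most $V^\delta(s',t')\le V(s',t')$. Adding $\rho$ and taking expectations gives (3).

Suppose that $W(s,t)<V^\gamma(s,t)$. By (3), every $x_k$ passes the test in Step 3.b.i. The search thus reaches $x_1,\dots,x_m$ in turn, and $x_m$ raises $V(s,t)$ to at least $V^\gamma(s,t)$, a contradiction. Hence

$$W(s,t)\ \ge\ V^\gamma(s,t)\qquad\text{for all } s \text{ and } \gamma. \tag{4}$$

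Some $s$ and $\gamma$ satisfy $V^\gamma(s,t)>V^\delta(s,t)$, so Step 3 finds a better pair of options at that $(s,t)$.

It remains to check that $\delta'$ attains the values in the table, which is the usual policy-improvement argument (Howard, 1960). Each entry $W(q,u)$ with $u<T$ equals $f_V(\delta'(q,u))$ for some table $V\le W$, either by Step 3.b.ii or, if it was never updated, by (2). So if $W\le V^{\delta'}$ at all times after $u$, then $W(q,u)\le f_{V^{\delta'}}(\delta'(q,u))=V^{\delta'}(q,u)$. Both tables vanish at time $T$, and therefore

$$V^\delta\le W\le V^{\delta'}. \tag{5}$$

Together, (4) and (5) prove both assertions. $\Box$

**Lemma 1** *MSBPI reaches an optimal joint policy after at most $T$ improvement steps, and returns it after one more.*

**Proof.** While $\delta$ is not optimal, Theorem 1 gives $\delta'\ne\delta$, so the algorithm continues. Each such step preserves the times at which the policy is optimal and adds at least one. Initially, only the $T$ times $0,\dots,T-1$ can be missing. The derivation of (5) applies to every $\delta$. Once $\delta$ is optimal, an update at $(s,t)$ would thus give $V^{\delta'}(s,t)\ge W(s,t)>V^\delta(s,t)$, which is impossible. Hence $\delta'=\delta$. $\Box$

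## 4. Discussion

The proof of Goldman and Zilberstein starts from an improving pair of options, whose existence rests on the optimality criterion for the induced Markov decision process. It then uses induction on the size of the pair, with separate cases for evaluated and pruned pairs. In the pruned case it expands two backed-up values, cancels their common terms, and extracts a successor state at which a smaller pair is improving. It ends once an update is found, and convergence is left to the general theory of policy iteration.

Our proof shares with theirs the fact that subtrees of options are options. Here this fact yields the single inequality (3), and the existence of an update follows at once. The pruned case never arises, and the argument stays within the search at one state and time. Because $\gamma$ is an arbitrary competitor, we need neither the Bellman optimality equation, nor the existence of an optimal policy, nor the reduction to a multi-agent MDP. The conclusion is also stronger: the search finds optimal options for every state at the last suboptimal time, which bounds the number of iterations by the horizon.

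Like the original theorem, the argument concerns a finite horizon, and optimality is relative to the class of decomposition mechanisms. The worst-case cost of a single improvement step is unchanged.

## References

Al-Husseini, M., Kochenderfer, M. J., & Wray, K. H. (2026). A semi-decentralized approach to multiagent control. arXiv:2603.11802.

Bernstein, D. S., Givan, R., Immerman, N., & Zilberstein, S. (2002). The complexity of decentralized control of Markov decision processes. *Mathematics of Operations Research, 27*(4), 819–840.

Goldman, C. V., & Zilberstein, S. (2008). Communication-based decomposition mechanisms for decentralized MDPs. *Journal of Artificial Intelligence Research, 32*, 169–202. arXiv:1111.0065.

Hansen, E. A. (1997). Markov decision processes with observation costs. Technical report, University of Massachusetts, Amherst. Cited as described by Goldman and Zilberstein (2008).

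Howard, R. A. (1960). *Dynamic Programming and Markov Processes*. MIT Press.

Hu, J., Yu, Z., & Xia, L. (2026). Policy optimization in finite-horizon Markov decision processes. arXiv:2612.26733.

Sutton, R. S., Precup, D., & Singh, S. (1999). Between MDPs and semi-MDPs: A framework for temporal abstraction in reinforcement learning. *Artificial Intelligence, 112*, 181–211.

Szer, D., Charpillet, F., & Zilberstein, S. (2005). MAA\*: A heuristic search algorithm for solving decentralized POMDPs. In *Proceedings of the Twenty-First Conference on Uncertainty in Artificial Intelligence*. arXiv:1207.1359.
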